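\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Deep ReLU Networks Flatten at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a ReLU network of any depth with $p$ activation regions equals a ReLU network with two hidden layers, finite weights and width at most $p^{6.34}$, whatever its input and output dimensions. If the original network has $s$ neurons, the width is also at most $43^s$. The depth is optimal, and both width bounds are optimal up to the constant in the exponent. Earlier conversions to bounded depth either use infinite weights or give the bounds $p^{O(\log p)}$ and $2^{O(s^2)}$. On the way, we reduce the width needed for the maximum of $N$ numbers with two hidden layers from $2^{O(N\log N)}$ to $O(20.25^N)$. All weights can be computed in time polynomial in $p$ and the size of the given network.
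\end{abstract}

\section{Introduction}

A deep ReLU network divides its input space into activation regions and applies one linear model on each. \citet{VS} used this description to replace any such network by an equivalent one with three hidden layers. Their network has a few neurons for each region and each bounding half-space, but it needs infinite weights to switch between regions. This paper removes the infinite weights and one of the layers, and keeps the width polynomial in the number of regions.

The paper contributes:
\begin{enumerate}
\item An exact conversion of every ReLU network with $p$ regions and $s$ neurons into one with two hidden layers, real weights and width at most $\min\{p^{6.34},43^s\}$, together with a two-hidden-layer network of single-exponential width for the maximum (Section~\ref{sec:main});
\item An algorithm that finds the weights in time polynomial in $p$ and the size of the network (Section~\ref{sec:impl}); and
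\item A reading of the shallow network in which the hidden layers encode the partition and the output layer alone encodes the linear models (Section~\ref{sec:interp}).
\end{enumerate}

The depth needed with finite weights was settled recently. \citet{WS} reduced the question to the maximum of $N$ numbers. The logarithmic depth of \citet{ABMM} was lowered by \citet{Bakaev} and \citet{Ruess}, and \citet{Brunck} then proved that two hidden layers always suffice; see also the concurrent work of \citet{TR} and \citet{Zimmermann}. The closest result to ours is Zimmermann's, which computes the maximum with width $2^{O(N\log N)}$, the smallest bound we know of.

To convert a whole network by these results, one writes each output as a signed sum of $O(p^{r+1})$ maxima of $r+1$ affine functions (\citealp{Koutschan}; see also \citealp{Bakaev}). Here $r$ may be taken to be the rank of the first weight matrix, which can be as large as $\log_2p$. The resulting width bound is therefore quasi-polynomial. Polynomial width was known at depth $O(\log p)$ \citep{Chen}, and linear size was known for networks with two inputs \citep{Zanotti}. Table~\ref{tab} compares the general bounds.

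\begin{table}[h]
\centering\small
\begin{tabular}{lccl}
\toprule
 & Hidden layers & Weights & Width\\
\midrule
\citet{VS} & 3 & infinite & $\max\{2n+k,\,2n+p,\,2p\}$\\
\citet{Chen} & $O(\log p)$ & finite & $O(p^2)$\\
\citet{Zimmermann}, applied to each maximum & 2 & finite & $p^{r+1}2^{O(r\log r)}\le p^{O(\log p)}$\\
Theorem~\ref{thm} & 2 & finite & $p^2(81/4)^r\le p^{6.34}$\\
\bottomrule
\end{tabular}
\caption{Exact conversions of a network with $n$ inputs, one output, $p$ regions and $k$ bounding half-spaces.}
\label{tab}
\end{table}

Both factors in the third row can be superpolynomial in $p$, so two improvements are needed. We replace $2^{O(r\log r)}$ by $(81/4)^r$ through a new identity for the minimum, whose proof does not rely on the earlier two-layer theorems. We replace $p^{r+1}$ by $p^2$ by showing that each region, after a suitable relaxation, has at most $p$ vertices.

\section{Background}\label{sec:background}

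Throughout, $\sigma(t)=\max\{0,t\}$ and $[N]=\{1,\dots,N\}$.

\begin{definition}[ReLU network]
A ReLU network $\cN\colon\R^n\to\R^m$ with $L$ hidden layers is given by
\[
\chi^{(0)}=x,\qquad \chi^{(l)}=\sigma\big(W^{(l)}\chi^{(l-1)}+b^{(l)}\big)\quad(l\in[L]),\qquad \cN(x)=W^{(L+1)}\chi^{(L)}+b^{(L+1)},
\]
with real weights and biases. Its \emph{width} is the size of its largest hidden layer. We number the hidden neurons $1,\dots,s$, layer by layer, and write $a_i(x)$ for the pre-activation of neuron $i$. We put $r=\operatorname{rank}W^{(1)}$.
\end{definition}

\begin{definition}[Activation pattern and region]
The \emph{activation pattern} of $x$ is the vector $P\in\{0,1\}^s$ with $P_i=1$ exactly when $a_i(x)>0$. If the set of inputs with pattern $P$ has nonempty interior, its closure is a \emph{region}. We write $\Omega$ for the set of regions and $p=\#\Omega$.
\end{definition}

\begin{example}\label{ex}
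The network $\cN(x)=\sigma(x_2-\sigma(x_1))$ has $s=r=2$ and the four regions
\[
\{x_1\le0,\ x_2\le0\},\quad\{x_1\le0,\ x_2\ge0\},\quad\{x_1\ge0,\ x_2\le x_1\},\quad\{x_1\ge0,\ x_2\ge x_1\}.
\]
The first and third are counted separately, although $\cN$ vanishes on both. Note that $\cN(x)+\sigma(x_1)=\max\{0,x_1,x_2\}$.
\end{example}

For a pattern $P$, let $a_i^P$ be the affine function that $a_i$ becomes when the ReLU at each neuron $j$ is replaced by multiplication by $P_j$. For a region $\omega$ with pattern $P$, put $h_i^\omega=(2P_i-1)a_i^P$. We use the standard description of regions in the following form.

\begin{proposition}[\citealp{Sudjianto,VS}]\label{prop:regions}
The regions cover $\R^n$, and
\[
\omega=\{x: h_i^\omega(x)\ge0\text{ for all }i\in[s]\}.
\]
On a region $\omega$ with pattern $P$ we have $a_i=a_i^P$ for all $i$, and $\cN(x)=\alpha_\omega x+\beta_\omega$ for a matrix $\alpha_\omega$ and a vector $\beta_\omega$. A point at which none of the non-constant functions $h_i^\omega$ vanishes lies in exactly one region. \textbf{(Proof in the Appendix.)}
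\end{proposition}

In particular, no pre-activation takes both a positive and a negative value on one region. Any $r$ first-layer neurons with independent weight vectors realise all $2^r$ strict sign vectors, so
\begin{equation}\label{eq:rp}
2^r\le p\le2^s.
\end{equation}

\section{Finding a Shallow Network of Polynomial Width}\label{sec:main}

\begin{theorem}\label{thm}
Let $\cN\colon\R^n\to\R^m$ be a ReLU network with $s$ hidden neurons, $p$ regions and a first weight matrix of rank $r$. There is a ReLU network $\cS$ with two hidden layers and real weights such that $\cS(x)=\cN(x)$ for all $x\in\R^n$, and whose width is at most
\[
p\cdot\min\left\{p,\binom sr\right\}\cdot\left(\frac{81}{4}\right)^{r}\ \le\ \min\{p^{6.34},\,43^s\}.
\]
\end{theorem}

No genericity is assumed of $\cN$. The construction has two ingredients, which are derived in Section~\ref{sec:impl} from lemmas proved in the Appendix. The first computes the minima of all subsets of $N$ numbers from one pool of neurons. We write $\bar y_J$ for the mean of $(y_j)_{j\in J}$.

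\begin{proposition}\label{prop:min}
For every $N\ge1$ there is a set $\cG_N$ of at most $(81/4)^{N-1}$ functions on $\R^N$, each an integer combination of the functions $\sigma(y_i-y_j)$, with the following property. For every nonempty $J\subseteq[N]$ there are coefficients $\kappa_{J,g}\in\frac1{N!}\Z$ such that
\[
\min_{j\in J}y_j=\bar y_J-\sum_{g\in\cG_N}\kappa_{J,g}\,\sigma(g(y))\qquad\text{for all }y\in\R^N.
\]
\end{proposition}

The second describes a region by looking at only $r$ of its inequalities at a time.

\begin{proposition}\label{prop:cones}
Suppose that $n=r\ge1$. For every region $\omega$ there is a family $\cB_\omega$ of at most $p$ subsets $I\subseteq[s]$, each of size $r$ and with $(\nabla h_i^\omega)_{i\in I}$ linearly independent, such that
\begin{equation}\label{eq:ie}
\one[x\in\omega]=\sum_{J\in\cF_\omega}(-1)^{|J|}\prod_{j\in J}\one[h_j^\omega(x)<0]\qquad\text{for all }x\in\R^r.
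\end{equation}
Here $\cF_\omega$ is the family of all subsets of members of $\cB_\omega$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
The plan is to follow a ray from $x$ in a fixed direction and to let the hidden layers measure the time it spends in each region. Unlike membership in a region, this time is continuous in $x$, so no infinite weight is needed.

If $r=0$, then $\cN$ is constant and there is nothing to prove. Otherwise factor $W^{(1)}=BA$ with $A\colon\R^n\to\R^r$ surjective. Replacing $W^{(1)}$ by $B$ gives a network $\cN'$ with the same $s,p,r$ and with $\cN=\cN'\circ A$. Since $A$ can be absorbed into the first layer of $\cS$, we may assume $n=r$.

Fix $\xi\in\R^r$ with $\nabla h_j^\omega\cdot\xi\ne0$ for every non-constant $h_j^\omega$. For these functions define the affine \emph{crossing times}
\[
\tau_j^\omega(x)=-\frac{h_j^\omega(x)}{\nabla h_j^\omega\cdot\xi},\qquad\text{so that}\qquad h_j^\omega(x+t\xi)=(\nabla h_j^\omega\cdot\xi)\,\big(t-\tau_j^\omega(x)\big).
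\]
Let $t$ differ from all crossing times of $x$. Then $x+t\xi$ lies in exactly one region. Moreover, $\one[h_j^\omega(x+t\xi)<0]$ equals either $\one[t<\tau_j^\omega(x)]$ or $1-\one[t<\tau_j^\omega(x)]$, according to the sign of $\nabla h_j^\omega\cdot\xi$. Substitute this into \eqref{eq:ie} and expand. Since $\cF_\omega$ is closed under taking subsets, we obtain integers $c_{\omega,J}$, independent of $x$ and $t$, with
\begin{equation}\label{eq:ray}
\one[x+t\xi\in\omega]=c_{\omega,\emptyset}+\sum_{\emptyset\ne J\in\cF_\omega}c_{\omega,J}\,\one\Big[t<\min_{j\in J}\tau_j^\omega(x)\Big].
\end{equation}
For large $t$ only $c_{\omega,\emptyset}$ remains. Hence one region $\omega_*$ has $c_{\omega_*,\emptyset}=1$ and contains the tail of every ray, and all other regions have $c_{\omega,\emptyset}=0$.

For $\omega\ne\omega_*$, integrate \eqref{eq:ray} over $t\ge0$. Putting $\tau_0^\omega=0$ and using $\sigma(u)=u-\min\{0,u\}$, we find that the time spent in $\omega$ is
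\begin{equation}\label{eq:time}
T_\omega(x):=\int_0^\infty\one[x+t\xi\in\omega]\,dt=\sum_{\emptyset\ne J\in\cF_\omega}c_{\omega,J}\Big(\min_{j\in J}\tau_j^\omega(x)-\min_{j\in J\cup\{0\}}\tau_j^\omega(x)\Big).
\end{equation}
The function $t\mapsto\cN(x+t\xi)-\alpha_{\omega_*}(x+t\xi)-\beta_{\omega_*}$ is continuous and piece-wise linear, and it vanishes for large $t$. Between crossing times its slope is $(\alpha_\omega-\alpha_{\omega_*})\xi$, where $\omega$ is the current region. Integrating the slope gives
\begin{equation}\label{eq:main}
\cN(x)=\alpha_{\omega_*}x+\beta_{\omega_*}+\sum_{\omega\ne\omega_*}T_\omega(x)\,(\alpha_{\omega_*}-\alpha_\omega)\xi .
\end{equation}

We now build $\cS$ with one block of neurons for each pair $(\omega,I)$, where $\omega\ne\omega_*$ and $I\in\cB_\omega$. There are at most $(p-1)v$ blocks, where $v=\min\{p,\binom sr\}$. The block $(\omega,I)$ works on the vector $y=(\tau_j^\omega(x))_{j\in I\cup\{0\}}\in\R^{r+1}$, which is affine in $x$.

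The \textbf{first layer} contains the $2r$ neurons $\sigma(\pm x_i)$ and, for each block, the $r(r+1)$ neurons $\sigma(y_i-y_j)$ with $i\ne j$.

The \textbf{second layer} copies the neurons $\sigma(\pm x_i)$ and contains, for each block, the neurons $\sigma(g(y))$ with $g\in\cG_{r+1}$. Each $g(y)$ is a linear combination of first-layer neurons, and there are at most $(81/4)^r$ of them per block.

The \textbf{output layer} has access to every affine function of $x$, because $x_i=\sigma(x_i)-\sigma(-x_i)$. Every $J\in\cF_\omega$ lies in some $I\in\cB_\omega$. By Proposition~\ref{prop:min}, applied to that block, both minima belonging to $J$ in \eqref{eq:time} are affine functions of the second layer. So is each $T_\omega$, and by \eqref{eq:main} so is $\cN$. We take this affine function as the output layer.

Since $2r\le r(r+1)\le(81/4)^r$, each hidden layer has at most $pv(81/4)^r$ neurons. By \eqref{eq:rp}, this is at most $p^{2+\log_2(81/4)}\le p^{6.34}$. It is also at most $2^s\binom sr(81/4)^r\le2^s(1+81/4)^s\le43^s$.
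\end{proof}

The first corollary improves the width $2^{O(N\log N)}$ of \citet{Zimmermann}.

\begin{corollary}\label{cor:max}
The maximum of $N$ real numbers is computed by a ReLU network with rational weights and two hidden layers, of sizes at most $N(N-1)+2$ and $(81/4)^{N-1}+2$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:min} to $-y$ with $J=[N]$. Two neurons in each layer carry the mean.
\end{proof}

\begin{corollary}
Every continuous piece-wise linear function $f\colon\R^n\to\R$ with $q$ distinct affine pieces is computed by a ReLU network with two hidden layers and width at most $(81/4)^{q-1}+2q$.
\end{corollary}

\begin{proof}
Let $y_1,\dots,y_q$ be the affine pieces. By \citet{Ovchinnikov}, there are finitely many nonempty sets $J_l\subseteq[q]$ with $f=\max_l\min_{j\in J_l}y_j$. By inclusion--exclusion, $f$ is an integer combination of minima over unions of the $J_l$. Apply Proposition~\ref{prop:min}, and carry $\sigma(\pm y_j)$ through both layers.
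\end{proof}

Known lower bounds now match Theorem~\ref{thm}.

\begin{corollary}\label{cor:tight}
Two hidden layers cannot be replaced by one in Theorem~\ref{thm}. The worst-case width needed with two hidden layers is $p^{\Theta(1)}$ over networks with at most $p$ regions, and $2^{\Theta(s)}$ over networks with at most $s$ neurons.
\end{corollary}

\begin{proof}
\citet{MB} show that $\max\{0,x_1,x_2\}$ is not computed by any network with one hidden layer, so neither is the function in Example~\ref{ex}.

For the width we use the sawtooth argument of \citet{Telgarsky}. The $L$-fold composition of $t\mapsto2\sigma(t)-4\sigma(t-\frac12)$ is a network with $s=2L$ neurons and $2^L$ maximal linear pieces on $[0,1]$. Its pattern is constant on $(-\infty,0)$, on $(1,\infty)$ and on each open dyadic interval of length $2^{-L}$ in $[0,1]$, so $p\le2^L+2$. A network on $\R$ with two hidden layers of width $w$ has at most $(w+1)^2$ linear pieces. Hence $w+1\ge2^{s/4}\ge\sqrt{p-2}$.
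\end{proof}

\section{Implementation}\label{sec:impl}

To write down $\cS$ we need the coefficients of Proposition~\ref{prop:min} and the families of Proposition~\ref{prop:cones}. The coefficients come from a recursion that does not depend on the network. The families are read from the vertices of one linear program per region.

\subsection{Correspondence between Knockout Trees and Minima}

Picture players standing in a row. Two neighbours play a match, the loser leaves, and the row closes up.

\begin{definition}[Knockout tree]
Let $\emptyset\ne E\subseteq[N]$. Two elements are \emph{neighbours} if they are consecutive in $E$, in either order. If $|E|=1$, the only \emph{knockout tree} on $E$ is the empty set of arcs. Otherwise a knockout tree on $E$ consists of an arc $(i,j)$ between neighbours together with a knockout tree on $E\setminus j$. Let $\cG_E$ be the set of functions
\[
g(y)=\sum_{(i,j)\in\Gamma}\phi_{ij}(y_i-y_j),
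\]
where $\Gamma$ is a knockout tree on $E$ and each $\phi_{ij}$ is the zero function, the identity or $\sigma$. Put $\cG_N=\cG_{[N]}$.
\end{definition}

Neurons built from a tree whose edges take these three states appear in \citet{Zimmermann}, and are related to the paramids of \citet{Brunck}. Those constructions run over all orderings of the inputs. Ours keeps one ordering throughout, which removes the factorial.

\begin{lemma}\label{lem:count}
We have $|\cG_N|\le\frac{3^{N-1}}{N}\binom{3N-2}{N-1}\le(81/4)^{N-1}$. Moreover, $\cG_{E'}\subseteq\cG_E$ whenever $\emptyset\ne E'\subseteq E$. \textbf{(Proof in the Appendix.)}
\end{lemma}

We keep track of pre-activations by placing them in exponents, a device familiar from the polytope algebra of \citet{McMullen}. Consider the ring of finite formal sums $\sum_u c_uz^u$ with rational coefficients and real exponents, where $z^uz^{u'}=z^{u+u'}$. The linear map
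\[
\Phi\Big(\sum_uc_uz^u\Big)=\sum_uc_u\,\sigma(u)
\]
turns each monomial into a neuron.

\begin{definition}[Potential]
Given $y\in\R^N$, $u\in\R$ and $E\subseteq[N]$, put
\[
\Psi_E(u)=\sum_{\emptyset\ne V\subseteq E}\frac{(-1)^{|V|-1}}{|V|}\,z^{\sum_{j\in V}(u-y_j)},\qquad K_{E,e}(u)=\Psi_E(u)-\Psi_{E\setminus e}(u)\quad(e\in E).
\]
For nonempty $U\subseteq[N]$, write $M_U=\max_{j\in U}y_j$.
\end{definition}

These are the potential of \citet{HM} and the Shapley values of the game $V\mapsto1-\prod_{j\in V}(1-z^{u-y_j})$, although we use no results from game theory.

\begin{lemma}\label{lem:identity}
For every nonempty $J\subseteq[N]$ and every $y\in\R^N$,
\[
\bar y_J-\min_{j\in J}y_j=\sum_{\emptyset\ne U\subseteq J}(-1)^{|U|-1}\,\Phi\big(\Psi_J(M_U)-\Psi_U(M_U)\big).
\]
\textbf{(Proof in the Appendix.)}
\end{lemma}

\begin{lemma}\label{lem:expand}
Let $\emptyset\ne U\subseteq E\subseteq[N]$ and $e\in E$. There are coefficients $\gamma_g\in\frac1{|E|!}\Z$, independent of $y$, such that $K_{E,e}(M_U)=\sum_{g\in\cG_E}\gamma_g\,z^{g(y)}$ for all $y\in\R^N$. \textbf{(Proof in the Appendix.)}
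\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
Adding the elements of $J\setminus U$ to $U$ one at a time writes $\Psi_J(M_U)-\Psi_U(M_U)$ as a sum of terms $K_{E,e}(M_U)$ with $U\subseteq E\subseteq J$. Expand these by Lemma~\ref{lem:expand} and substitute into Lemma~\ref{lem:identity}. By Lemma~\ref{lem:count}, all exponents lie in $\cG_N$, and this set has the stated size. Finally, $t=\sigma(t)-\sigma(-t)$ shows that each $g\in\cG_N$ is an integer combination of the $\sigma(y_i-y_j)$.
\end{proof}

\subsection{Correspondence between Vertices and Regions}

Assume $n=r\ge1$, fix a region $\omega$, and write $h_i=h_i^\omega$. The gradients of the $h_i$ span $\R^r$, since they include the rows of $W^{(1)}$ up to sign. We apply the lexicographic perturbation of linear programming \citep{Charnes}. It is essential that the perturbation follows the order of the neurons, so that later neurons are relaxed by far more than earlier ones.

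\begin{definition}[Relaxed region and feasible basis]
For $0<\eps<1$ and $0\le i\le s+1$, put $\eps_i=\eps^{s+1-i}$. The \emph{relaxed region} is
\[
\omega^\eps=\{x:h_i(x)\ge-\eps_i\text{ for all }i\in[s]\}.
\]
A \emph{basis} is a set $I\subseteq[s]$ of size $r$ with $(\nabla h_i)_{i\in I}$ linearly independent. Let $x_I$ be the point with $h_i(x_I)=-\eps_i$ for all $i\in I$. For $j\notin I$, write $h_j=\mu_j+\sum_{i\in I}\lambda_{ji}h_i$ with real coefficients. The slack of constraint $j$ at $x_I$ is
\begin{equation}\label{eq:slack}
h_j(x_I)+\eps_j=\mu_j-\sum_{i\in I}\lambda_{ji}\eps_i+\eps_j .
\end{equation}
This is a nonzero polynomial in $\eps$, because its terms have distinct degrees. We call $I$ \emph{feasible} if all these slacks are positive for all small $\eps$, and we let $\cB_\omega$ be the set of feasible bases.
\end{definition}

The next two lemmas together are Proposition~\ref{prop:cones}. The first is the short inclusion--exclusion formula for polyhedra of \citet{Edelsbrunner} and \citet{NW}, adapted to our setting. The second is where the structure of the network enters.

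\begin{lemma}\label{lem:ie}
Identity \eqref{eq:ie} holds for this choice of $\cB_\omega$. \textbf{(Proof in the Appendix.)}
\end{lemma}

\begin{lemma}\label{lem:vertices}
For small $\eps$, no region of $\cN$ contains both $x_I$ and $x_{I'}$ for distinct $I,I'\in\cB_\omega$. Consequently $|\cB_\omega|\le p$. \textbf{(Proof in the Appendix.)}
\end{lemma}

\subsection{Algorithm}

After the reduction to $n=r$, the weights of $\cS$ are found as follows.
\begin{enumerate}
\item List the regions by extending patterns one neuron at a time, discarding any partial pattern whose set of inputs has empty interior. Record $h_i^\omega$, $\alpha_\omega$ and $\beta_\omega$.
\item Try $\xi=(1,u,\dots,u^{r-1})$ for $u=1,2,\dots$ until $\nabla h_i^\omega\cdot\xi\ne0$ for every non-constant $h_i^\omega$.
\item For each region, list $\cB_\omega$ by walking along the edges of $\omega^\eps$. Expand \eqref{eq:ie} to obtain the $c_{\omega,J}$.
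\item For $N=r+1$, tabulate the expansions of Lemma~\ref{lem:expand} in order of increasing $|E|$, using \eqref{eq:rec}--\eqref{eq:case2}. Obtain the $\kappa_{J,g}$ from Lemma~\ref{lem:identity}.
\item Assemble the blocks, and read the output weights from \eqref{eq:time} and \eqref{eq:main}.
\end{enumerate}

\begin{proposition}
If $\cN$ has rational weights and biases, the algorithm returns a network $\cS$ with rational weights and biases in time polynomial in $p$ and the bit size of $\cN$.
\end{proposition}

\begin{proof}
Every partial pattern kept in Step 1 extends to the pattern of a region. So this step solves at most $2sp$ linear programs, each of polynomial bit size. In Step 2, each of at most $sp$ gradients excludes at most $r-1$ values of $u$.

In Step 3, Cramer's rule bounds the bit size of the coefficients in \eqref{eq:slack} uniformly over all bases. Cauchy's root bound then supplies an $\eps$ of polynomial bit size below every positive root of these polynomials. The vertices of $\omega^\eps$ then correspond to the feasible bases. There are at most $p$ of them, they form a connected graph, and adjacent ones differ by exchanging one index. One starting vertex is found by linear programming. The expansion of \eqref{eq:ie} has at most $3^rp$ terms.

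Step 4 handles at most $N3^N$ triples $(E,U,e)$. Each has at most $(81/4)^r$ coefficients, indexed by the arcs with nonzero label and their labels. Denominators divide $N!$, and the sum of the absolute values of the coefficients grows by a factor of at most $4|E|$ per level, so each coefficient has $O(N\log N)$ bits. All factors $2^{O(r)}$ are polynomial in $p$ by \eqref{eq:rp}. Step 5 is a product of matrices of polynomial size.
\end{proof}

\section{Interpretability}\label{sec:interp}

Equation \eqref{eq:main} explains each prediction as one reference linear model plus a correction for every region that the ray crosses. The correction is the time spent in that region multiplied by a fixed vector. Each time $T_\omega$ is computed, up to an affine term, by the blocks of $\omega$ alone. The linear models appear only in the output layer, so they can be edited without touching the hidden layers, provided that they still fit together continuously.

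\begin{proposition}
Let $F\colon\R^n\to\R^{m'}$ be continuous and affine on every region of $\cN$, and suppose that it depends on $x$ only through $W^{(1)}x$. Then $F$ is an affine function of the second hidden layer of $\cS$. In particular, this holds for every hidden activation of $\cN$, at every depth.
\end{proposition}

\begin{proof}
The function $F$ factors through the map $A$ in the proof of Theorem~\ref{thm}. The derivation of \eqref{eq:main} uses only continuity and affinity on regions, so it applies to $F$ with the same $T_\omega$.
\end{proof}

\section{Discussion}

The infinite weights of \citet{VS} can be traded for a polynomial increase in width, and one hidden layer can be saved at the same time. This determines the worst-case cost of flattening a ReLU network up to the constant in the exponent, both in terms of regions and in terms of neurons. Lemmas~\ref{lem:identity} and~\ref{lem:expand} also give a short new proof of the theorem of \citet{Brunck}, with explicit coefficients and no lower-dimensional remainder to correct. Some division is unavoidable in such a formula: at fixed depth, every prime must occur in a denominator once $N$ is large enough \citep{AHM}.

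\subsection{Limitations}

We do not determine the best exponent of $p$, which lies between $1/2$ and $6.34$. The number $p$ can itself be exponential in $s$, so the conversion is practical only for very small networks. We report no experiments.

As in the algorithm of \citet{VS}, regions are defined by activation patterns. They can far outnumber the linear pieces of the function. The maximum of $N$ numbers has $N$ pieces, yet every network for it has $r=N$ and hence $p\ge2^N$. For this particular function we do not know whether Corollary~\ref{cor:max} is close to optimal. The best lower bound we know for two hidden layers is quadratic \citep{Safran}.

\appendix
\section{Appendix}

\subsection{Proof for Section~\ref{sec:background}}

\begin{proof}[Proof of Proposition~\ref{prop:regions}]
By induction over the neurons, $x$ has pattern $P$ exactly when $a_i^P(x)>0$ for all $i$ with $P_i=1$ and $a_i^P(x)\le0$ for all $i$ with $P_i=0$. In that case $a_i(x)=a_i^P(x)$ for all $i$. If this convex set is nonempty, its closure is obtained by making the inequalities weak. The identities $a_i=a_i^P$ extend to the closure by continuity, and so does the affine formula for $\cN$.

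A pattern set with empty interior lies in a hyperplane. The union of the regions is therefore dense and closed, so it equals $\R^n$.

Finally, suppose that $x\in\omega$ and that no non-constant $h_i^\omega$ vanishes at $x$. Then $x$ satisfies the non-constant inequalities strictly, while the constant ones hold everywhere in their original form. So $x$ has the pattern of $\omega$, which determines $\omega$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:impl}}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If $|E|\ge2$, every $j\in E$ has a neighbour $i$. Labelling the arc $(i,j)$ with the zero function shows that $\cG_{E\setminus j}\subseteq\cG_E$, and the inclusion follows.

For the count, regard $i$ as the parent of $j$ in each arc $(i,j)$, and add the arcs in the order in which the matches are played. Count each vertex among its own descendants. At every stage, the descendant sets of the remaining players are intervals that partition $[N]$. Indeed, this holds at the start, and a match merges two adjacent intervals. The loser gains no further descendants. So a knockout tree on $[N]$ is a rooted tree in which the descendants of every vertex form an interval.

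Let $t_N$ be the number of such rooted trees. Each consists of a root, a sequence of such trees to its left, and a sequence to its right. Thus $t(X)=\sum_{N\ge1}t_NX^N$ satisfies $t=X/(1-t)^2$, and Lagrange inversion gives the classical count
\[
t_N=\frac1N\binom{3N-2}{N-1},\qquad\frac{t_{N+1}}{t_N}=\frac{3(9N^2-1)}{2(N+1)(2N+1)}<\frac{27}4 .
\]
Since $t_1=1$ and each tree has $3^{N-1}$ labellings, the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $u_0=\min_{j\in J}y_j$, attained at $j_0$. For any function $F$ from $\R$ to an abelian group,
\begin{equation}\label{eq:maxmin}
\sum_{\emptyset\ne U\subseteq J}(-1)^{|U|-1}F(M_U)=F(u_0).
\end{equation}
Indeed, the terms of $U$ and $U\cup\{j_0\}$ cancel for every nonempty $U\subseteq J\setminus j_0$, leaving only the term of $\{j_0\}$. Also, for every nonempty $U$,
\begin{equation}\label{eq:mean}
\sum_{\emptyset\ne V\subseteq U}(-1)^{|V|-1}\bar y_V=\bar y_U,
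\end{equation}
because both sides are symmetric linear forms in $(y_j)_{j\in U}$ that equal $1$ at the all-ones vector.

Every exponent in the definition of $\Psi_U(M_U)$ is nonnegative. Hence, by \eqref{eq:mean},
\[
\Phi\big(\Psi_U(M_U)\big)=\sum_{\emptyset\ne V\subseteq U}(-1)^{|V|-1}(M_U-\bar y_V)=M_U-\bar y_U .
\]
Summing with signs and using \eqref{eq:maxmin} and \eqref{eq:mean} gives
\[
\sum_{\emptyset\ne U\subseteq J}(-1)^{|U|-1}\Phi\big(\Psi_U(M_U)\big)=u_0-\bar y_J .
\]
On the other hand, every exponent in $\Psi_J(u_0)$ is nonpositive. So \eqref{eq:maxmin} with $F=\Psi_J$ gives
\[
\sum_{\emptyset\ne U\subseteq J}(-1)^{|U|-1}\Phi\big(\Psi_J(M_U)\big)=\Phi\big(\Psi_J(u_0)\big)=0 .
\]
Subtracting the previous display from this one proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
With $\zeta_j=z^{u-y_j}$, the definition reads
\[
K_{E,e}(u)=\sum_{e\in V\subseteq E}\frac{(-1)^{|V|-1}}{|V|}\prod_{j\in V}\zeta_j .
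\]
This gives two identities, the second for distinct $i,j\in E$:
\begin{align}
\sum_{e\in E}K_{E,e}(u)&=1-\prod_{j\in E}(1-\zeta_j),\label{eq:sum}\\
K_{E,i}(u)-K_{E,j}(u)&=(1-z^{y_i-y_j})\,K_{E\setminus j,\,i}(u).\label{eq:diff}
\end{align}
In \eqref{eq:sum}, each set $V$ is counted $|V|$ times. In \eqref{eq:diff}, the sets containing both $i$ and $j$ cancel. The sets containing $i$ but not $j$ sum to $K_{E\setminus j,i}(u)$, and exchanging $i$ for $j$ multiplies each of their terms by $\zeta_j/\zeta_i=z^{y_i-y_j}$.

Now take $u=M_U$. Since $U\subseteq E$, some $j\in E$ has $\zeta_j=1$, so the right side of \eqref{eq:sum} equals $1$. We argue by induction on $k=|E|$, for all $U$ and $e$ at once. For $k=1$ we get $K_{E,e}(M_U)=1=z^0$, as required.

Let $k\ge2$ and $E=\{e_1<\dots<e_k\}$, and put $\delta_t=K_{E,e_{t+1}}(M_U)-K_{E,e_t}(M_U)$. A list of $k$ quantities is determined by its sum and its consecutive differences. As the sum here is $1$,
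\begin{equation}\label{eq:rec}
K_{E,e_l}(M_U)=\frac1k+\sum_{t=1}^{k-1}\Big(\frac tk-\one[t\ge l]\Big)\delta_t .
\end{equation}
The coefficients lie in $\frac1k\Z$, and $0\in\cG_E$. It therefore suffices to expand $K_{E,i}(M_U)-K_{E,j}(M_U)$, for neighbours $i,j$ in $E$, with exponents in $\cG_E$ and coefficients in $\frac1{(k-1)!}\Z$. There are two cases, and which one applies does not depend on $y$.

Suppose first that one of $i,j$ is not in $U$. Exchanging them only changes the sign, so assume $j\notin U$. Then $U\subseteq E\setminus j$, and \eqref{eq:diff} reads
\begin{equation}\label{eq:case1}
K_{E,i}(M_U)-K_{E,j}(M_U)=(1-z^{y_i-y_j})\,K_{E\setminus j,\,i}(M_U).
\end{equation}

Suppose next that $i,j\in U$. We claim that for all $y$,
\begin{equation}\label{eq:case2}
\begin{split}
K_{E,i}(M_U)-K_{E,j}(M_U)={}&\big(1-z^{\sigma(y_i-y_j)}\big)\,K_{E\setminus j,\,i}(M_{U\setminus j})\\
&-\big(1-z^{\sigma(y_j-y_i)}\big)\,K_{E\setminus i,\,j}(M_{U\setminus i}).
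\end{split}
\end{equation}
If $y_i\ge y_j$, the second term vanishes and $M_{U\setminus j}=M_U$, so this is \eqref{eq:diff}. If $y_j\ge y_i$, the first term vanishes and $M_{U\setminus i}=M_U$, so this is \eqref{eq:diff} with $i$ and $j$ exchanged.

The induction hypothesis applies to every $K$ on the right of \eqref{eq:case1} and \eqref{eq:case2}. Since $i$ and $j$ are neighbours, each $g\in\cG_{E\setminus j}$ gives three members of $\cG_E$, namely
\[
g,\qquad g+(y_i-y_j),\qquad g+\sigma(y_i-y_j).
\]
The same holds with $i$ and $j$ exchanged. Multiplying out completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ie}]
Take $\eps$ below every positive root of the polynomials \eqref{eq:slack}. Then the vertices of $\omega^\eps$ are the points $x_I$ with $I\in\cB_\omega$, and exactly the constraints in $I$ are tight at $x_I$. The polyhedron $\omega^\eps$ is nonempty and contains no line, so each of its nonempty faces contains a vertex. Hence $J\in\cF_\omega$ if and only if the constraints in $J$ are simultaneously tight at some point of $\omega^\eps$.

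Fix $x$ and let $V=\{j:h_j(x)<0\}$. If $V=\emptyset$, both sides of \eqref{eq:ie} equal $1$. Otherwise we must show that
\begin{equation}\label{eq:euler}
\sum_{J\in\cF_\omega,\ J\subseteq V}(-1)^{|J|}=0 .
\end{equation}
Decrease $\eps$ so that $x$ violates exactly the relaxed constraints indexed by $V$. Let $R$ be the intersection of $\omega^\eps$ with a closed box containing $x$ and all vertices of $\omega^\eps$. For $j\in V$, let $R_j$ be the part of $R$ on which constraint $j$ is tight. For nonempty $J\subseteq V$, the set $\bigcap_{j\in J}R_j$ is nonempty exactly when $J\in\cF_\omega$.

Choose $j_0\in V$, and let $\pi$ be the central projection from $x$ onto the hyperplane $\{h_{j_0}=-\eps_{j_0}\}$. Since $h_{j_0}>h_{j_0}(x)$ on $R$, the map $\pi$ is defined on $R$ and sends polytopes in $R$ to polytopes.

A ray from $x$ that meets $R$ enters it at a point of some $R_j$ with $j\in V$, because $x$ already satisfies the box constraints and those outside $V$. Conversely, every point of such an $R_j$ is the entry point of its ray, because constraint $j$ fails at all earlier points. Thus $\pi$ maps $\bigcup_{j\in V}R_j$ bijectively onto $\pi(R)$. It follows that the polytopes $\pi(R_j)$ cover the polytope $\pi(R)$, and that $\bigcap_{j\in J}\pi(R_j)=\pi\big(\bigcap_{j\in J}R_j\big)$.

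The Euler characteristic is additive on finite unions of polytopes and equals $1$ on each nonempty polytope. Inclusion--exclusion therefore gives
\[
1=\sum_{\emptyset\ne J\subseteq V}(-1)^{|J|-1}\,\one[J\in\cF_\omega],
\]
which is \eqref{eq:euler}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vertices}]
Let $P$ be the pattern of $\omega$. We first show that there is a constant $C$, depending only on the weights, such that
\begin{equation}\label{eq:error}
|a_j(x)-a_j^P(x)|\le C\eps_{j-1}\qquad\text{for all }x\in\omega^\eps\text{ and }j\in[s].
\end{equation}
The difference $a_j-a_j^P$ is zero in the first layer. In later layers it is a fixed linear combination of the quantities $\sigma(a_i)-P_ia_i^P$ with $i<j$. For either value of $P_i$ we have $\sigma(a_i^P)-P_ia_i^P=\sigma(-h_i)$, which lies in $[0,\eps_i]$ on $\omega^\eps$. Hence
\[
|\sigma(a_i)-P_ia_i^P|\le|a_i-a_i^P|+\eps_i\qquad\text{on }\omega^\eps,
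\]
and \eqref{eq:error} follows by induction on $j$, since $\eps_i\le\eps_{j-1}$ for $i<j$.

Now let $I\ne I'$ be feasible bases. Let $j$ be the smallest index that lies in just one of them, say $j\in I'\setminus I$. At $x_{I'}$ we have $h_j=-\eps_j$, so for small $\eps$,
\[
(2P_j-1)\,a_j(x_{I'})\le-\eps_j+C\eps_{j-1}<0 .
\]

Next consider the expansion $h_j=\mu_j+\sum_{i\in I}\lambda_{ji}h_i$ in the basis $I$. The elements of $I$ below $j$ lie, together with $j$, in the basis $I'$. So $\nabla h_j$ is not in the span of their gradients, and $\lambda_{ji}\ne0$ for some $i>j$. The lowest-degree term of the slack \eqref{eq:slack} therefore has degree at most that of $\eps_{j+1}$. Its coefficient is positive because $I$ is feasible. Thus the slack is at least $c\,\eps_{j+1}$ for some $c>0$ and all small $\eps$, and
\[
(2P_j-1)\,a_j(x_I)\ge c\,\eps_{j+1}-\eps_j-C\eps_{j-1}>0
\]
for small $\eps$.

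So $a_j$ has opposite strict signs at $x_I$ and $x_{I'}$, and no region contains both points. There are finitely many pairs of bases, so one $\eps$ works for all of them. Since the $p$ regions cover $\R^r$, we conclude that $|\cB_\omega|\le p$.
\end{proof}

\end{document}
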